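# The approximability of threshold voltage optimization with continuous gate sizing

Claude

*Autonomous unpublished manuscript*

We study power minimization in the RC delay model when every gate receives a continuous size and a discrete threshold voltage. Let $k$ be the circuit depth and $S$ the size range. Let $\rho$ and $\Lambda$ be the delay ratio and the power ratio between the extreme $V_t$ levels.

Fix $\rho$, and allow the deadline to be exceeded by a fixed factor $\alpha$ with $1<\alpha<\rho$. We prove that, unless P=NP, the best power ratio achievable in polynomial time grows as $\min\{2^k,\Lambda,S\}^{\Theta(1)}$. Sizing alone and $V_t$ assignment alone both admit constant ratios in this setting. The lower bound also holds for the relaxation in which a gate may mix two threshold voltages.

For $\alpha=1+\epsilon$ with small $\epsilon$, depth $k\ge7$, and unrestricted $\Lambda$ and $S$, we achieve the ratio $(O(1/\epsilon))^{k+1}$ and show that $(\Omega(1/\epsilon))^{k-6}$ is NP-hard.

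Additional Key Words and Phrases: $V_t$ optimization; gate sizing; time-cost tradeoff; hardness of approximation

## 1 INTRODUCTION

Gate sizes and threshold voltages ($V_t$) are the two main means of trading power against delay in physical synthesis. Practical tools choose them together, often by Lagrangian relaxation [10, 14]; see [12] for a survey. The known performance guarantees treat them separately.

With fixed $V_t$ levels, continuous sizing in the RC model is a geometric program, as observed by Fishburn and Dunlop [9]. It can be solved to any accuracy [2, 4]. Discrete sizing is strongly NP-hard [13]. We keep sizes continuous, so this source of difficulty is absent.

With fixed sizes, $V_t$ assignment is a discrete time-cost tradeoff problem. Daboul, Held, Vygen, and Wittke [6] gave a practical $k$-approximation algorithm, where $k$ is the maximum number of gates on a path. Daboul, Held, and Vygen [5] improved the ratio to $k/2$. Building on Svensson [18], they also showed that ratios below $(k+2)/4$ are hard under the unique games conjecture. This hardness disappears when the deadline is relaxed: Skutella's algorithm [17] exceeds the deadline by a factor $1+\epsilon$ and the optimum cost by a factor $1+1/\epsilon$, at any depth.

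For the combined problem, Shah et al. [16] proposed a continuous relaxation in which a gate consists of a fast and a slow device in parallel. Its optimum solutions tend to use only one of the two. The introduction of [6] points out that this relaxation is not convex and that no efficient algorithm with a useful guarantee is known for it.

This leaves a basic question. Does a guarantee like that of [6] or [17] survive when the sizes are optimized as well?

## 2 OUR CONTRIBUTION

We show that neither guarantee survives, and we determine what replaces them. An $(\alpha,\beta)$-approximation may exceed the deadline by a factor $\alpha$ and the optimum power by a factor $\beta$. For fixed $\rho$, unrestricted $\Lambda$ and $S$, and assuming P≠NP, the picture in the RC model is as follows.

| Deadline factor | $V_t$ assignment alone | With continuous sizing |
|---|---|---|
| $\alpha=1$ | at most $k/2$ [5] | no constant ratio, already for $k=7$ |
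| $\alpha=1+\epsilon$, $\epsilon$ small | at most $1+1/\epsilon$ [17] | between $(\Omega(1/\epsilon))^{k-6}$ and $(O(1/\epsilon))^{k+1}$ |
| fixed $\alpha\in(1,\rho)$ | at most $\alpha/(\alpha-1)$ [17] | $2^{\Theta(k)}$ |
| $\alpha>\rho$ | 1 | 1 |

The last row is obtained by using the slowest level everywhere. Thus any fixed improvement over the delay factor $\rho$ of this trivial solution costs an exponential factor in power. In detail:

- We give an algorithm whose power ratio does not depend on $\Lambda$, $S$, or the number of gates (Theorem 2). To our knowledge it is the first such guarantee for the combined problem.
- For small $\epsilon$, its ratio is optimal up to a constant factor in the base and an additive constant in the exponent (Theorem 4).
- Our main result is the lower bound $\min\{2^k,\Lambda,S\}^{\Omega(1)}$ for every fixed $\alpha<\rho$ (Theorem 5). It needs only two $V_t$ levels and also applies to the relaxation of [16]. The key is a chain of gates in which one missed opportunity to shrink a gate makes all further accelerations unaffordable.
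- With two levels, the weighted-sum version of this relaxation has a fully polynomial approximation scheme (Theorem 9). This is the subproblem that arises in Lagrangian relaxation.

Section 3 defines the problem. Section 4 contains the algorithm, its analysis, and the lower bound for small $\epsilon$. Section 5 proves the main result, and Section 6 treats the weighted-sum variant.

## 3 PRELIMINARIES

A circuit is an acyclic digraph $(\mathcal G,E)$ whose vertices are gates. Its depth $k$ is the maximum number of gates on a path. There are $z\ge2$ levels, with delay factors $1=\tau_1<\dots<\tau_z=\rho$ and power factors $\Lambda=\lambda_1>\dots>\lambda_z=1$. For $z=2$ we call the levels *fast* and *slow*.

A solution assigns to each gate $g$ a size $x_g\in[1,S_g]$ and a level $\varphi(g)$. We write $S=\max_gS_g$. Each gate has an intrinsic delay $p_g$, a wire load $w_g$, and a power weight $b_g$. Each edge $(g,h)$ has a coefficient $c_{gh}$. These are nonnegative rational numbers, and the drive resistance of $g$ is absorbed into $w_g$ and $c_{gh}$. The load and the delay of $g$ are

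$$L_g(x)=w_g+\sum_{(g,h)\in E}c_{gh}x_h,\qquad d_g(x,\varphi)=\tau_{\varphi(g)}\Big(p_g+\frac{L_g(x)}{x_g}\Big).$$

The delay of a solution is the maximum total gate delay on a path. Given a deadline $T>0$, we consider the problem

$$\begin{aligned}\text{minimize}\quad&\sum_{g\in\mathcal G}b_g\lambda_{\varphi(g)}x_g\\ \text{subject to}\quad&\sum_{g\in Q}d_g(x,\varphi)\le T\quad\text{for every path }Q.\end{aligned}\tag{1}$$

Let OPT denote its optimum value. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that, on every feasible instance, returns a solution with delay at most $\alpha T$ and power at most $\beta\cdot\mathrm{OPT}$.

**Mixed solutions.** For $z=2$, the relaxation of [16] takes the following form in our model. Gate $g$ devotes a fraction $f_g\in[0,1]$ of its size to the fast device. Its delay and power factors are then given by

$$\frac1{\tau(g)}=f_g+\frac{1-f_g}{\rho},\qquad\lambda(g)=f_g\Lambda+1-f_g.\tag{2}$$

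Ordinary solutions are those with all $f_g\in\{0,1\}$.

**Compositions.** The *parallel composition* of subcircuits is their disjoint union. The *series composition* also has an edge from every gate to every gate of each later subcircuit. These edges have coefficient 0 unless we specify otherwise.

The delay of a subcircuit is the maximum delay of a path inside it, with gate delays evaluated in the whole circuit. An empty subcircuit has delay 0. Delays and depths add under series composition, and their maximum is taken under parallel composition.

## 4 SIZING AND $V_t$ OPTIMIZATION ALGORITHM

The price of accelerating a gate depends on its unknown size. Algorithm 1 therefore first computes a size $X_g$ beyond which gate $g$ never needs to grow, and it prices the levels of $g$ at that size. With fixed prices the relaxed problem is convex. The levels are then rounded by a threshold, as in [17].

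Let $0<\epsilon\le1$ be rational, and put $\delta=\epsilon/7$ and $q=1+\delta$. Let $t_i=\lfloor\log_q\tau_i\rfloor$. Let $\psi$ be the piecewise linear function that interpolates $v\mapsto q^v$ at the integers. It is convex, and $\psi(v)\ge q^v$ for all $v$.

Our linear program has a variable $y_g\in[0,\lfloor\log_qS_g\rfloor]$ and a probability vector $(\pi_{g,i})_{i=1}^z$ for each gate. With $\theta_g=\sum_i\pi_{g,i}t_i$, it reads

$$\begin{aligned}\text{minimize}\quad&\sum_gb_g\min\{X_g,S_g\}\sum_i\pi_{g,i}\lambda_i\\ \text{subject to}\quad&D_g\ge p_g\psi(\theta_g)+w_g\psi(\theta_g-y_g)+\sum_{(g,h)\in E}c_{gh}\psi(\theta_g+y_h-y_g)\quad\text{for all }g,\\&\sum_{g\in Q}D_g\le qT\quad\text{for every path }Q.\end{aligned}\tag{3}$$

Only $O(1+\log(\rho S)/\epsilon)$ pieces of $\psi$ are relevant, and the path constraints can be expressed by arrival time variables. Hence (3) can be written with size polynomial in the input length and $1/\epsilon$.

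```
1  for g in reverse topological order do
2      X_g ← 1 + (kρ/(δT)) · L_g(X)            ▷ size cap
3  (y, π, D) ← optimum solution of (3)
4  for every gate g do
5      φ(g) ← max{ i : t_i ≤ θ_g + 1 }         ▷ round the level
6      x_g  ← min{ q^⌊y_g⌋, X_g }              ▷ round and cap the size
7  return (x, φ)
```
Algorithm 1: Sizing and $V_t$ optimization algorithm

### 4.1 Example

The following circuit shows how an exponential dependence on the depth arises. A *load chain* consists of gates $h_1,\dots,h_m$ with intrinsic delay 0 and power weight 0. Gate $h_j$ drives $h_{j+1}$ with coefficient $1/m$, and $h_m$ has wire load $1/m$. If the chain has delay $B$, then the AM-GM inequality gives

$$x_{h_1}\ge B^{-m}.\tag{4}$$

Equality holds if all gates are fast and $x_{h_j}=B^{-(m+1-j)}$.

Let $\eta>0$ be small, $z=2$, $p=1/(\rho-1)$, and $\Lambda=\eta^{-m}$. Let a gate $g$ with $p_g=p$ and $b_g=1$ drive $h_1$ with coefficient $\eta/\rho$. There are two solutions of power $\Lambda$:

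- **State F.** Gate $g$ is fast and has size 1. Its delay is at most $p+\eta$, and the chain has delay 1.
- **State S.** Gate $g$ is slow and has size $\eta^{-m}$. Its delay is $p+1+\eta$, and the chain has delay $\eta$.

A solution in which $g$ is fast and the chain has delay $\eta$ needs power of order $\eta\Lambda^2$ to keep the delay of $g$ bounded. Section 4.3 shows that this combination is NP-hard to avoid.

### 4.2 Algorithm Analysis

**Lemma 1.** *Every feasible solution $(x,\varphi)$ of (1) satisfies $X_g\le(1+\rho/\delta)^kx_g$ for all gates $g$.*

*Proof.* Put $\kappa=k\rho/(\delta T)$ and $e_g=L_g(x)/x_g$. Let $R_g$ be the maximum of $\prod_{h\in Q}(1+\kappa e_h)$ over all paths $Q$ starting in $g$. We show $X_g\le R_gx_g$ in reverse topological order.

Let $R'$ be the maximum of 1 and the values $R_h$ of the successors of $g$. By induction, $L_g(X)\le R'L_g(x)$. Since $x_g\ge1$,

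$$X_g\le1+\kappa R'e_gx_g\le(1+\kappa e_g)R'x_g=R_gx_g.$$

Every path $Q$ has at most $k$ gates and satisfies $\sum_{h\in Q}e_h\le T$. By AM-GM, $R_g\le(1+\kappa T/k)^k=(1+\rho/\delta)^k$. □

**Theorem 2.** *Let $0<\epsilon\le1$ be rational. On a feasible instance, Algorithm 1 returns a solution with delay at most $(1+\epsilon)T$ and power at most*

$$\Big(1+\frac{8\ln\rho}{\epsilon}\Big)\cdot\min\Big\{\Big(1+\frac{7\rho}{\epsilon}\Big)^k,\ S\Big\}\cdot\mathrm{OPT}.$$

*Its running time is polynomial in the input length and $1/\epsilon$.*

*Proof.* Take an optimum solution $(x^*,\varphi^*)$. Set $y_g=\lfloor\log_qx_g^*\rfloor$, $\pi_{g,\varphi^*(g)}=1$, and $D_g=q\,d_g(x^*,\varphi^*)$. All arguments of $\psi$ are integers, and this point is feasible for (3). By Lemma 1 and $x^*_g\ge1$, the optimum value of (3) is at most $\min\{(1+\rho/\delta)^k,S\}\cdot\mathrm{OPT}$.

From now on, $(y,\pi,D)$ is the solution computed in line 3.

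*Power.* The levels $i\le\varphi(g)$ are exactly those with $t_i\le\theta_g+1$. By Markov's inequality, their total probability under $\pi_g$ is at least $1/(\theta_g+1)\ge1/(t_z+1)$. Each of them has $\lambda_i\ge\lambda_{\varphi(g)}$, so

$$\lambda_{\varphi(g)}\le(t_z+1)\sum_i\pi_{g,i}\lambda_i.$$

Moreover, $1\le x_g\le\min\{X_g,S_g\}$ and $t_z\le\ln\rho/\ln q\le8\ln\rho/\epsilon$. The power bound follows.

*Delay.* Let $\bar x_g=q^{\lfloor y_g\rfloor}$. We have $\tau_{\varphi(g)}\le q^{\theta_g+2}$ and $q^{y_g-1}\le\bar x_g\le q^{y_g}$. Hence $d_g(\bar x,\varphi)\le q^3D_g$.

Capping the sizes does not increase any load. So if $x_g=\bar x_g$, the delay of $g$ does not increase. If $x_g=X_g$, its load-dependent part is at most $\rho L_g(X)/X_g\le\delta T/k$. In both cases, $d_g(x,\varphi)\le q^3D_g+\delta T/k$. Every path therefore has delay at most $(q^4+\delta)T\le(1+\epsilon)T$. □

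For comparison, we record what sizing alone achieves.

**Proposition 3.** *For every $\epsilon>0$ there are a $(1+\epsilon,\Lambda)$-approximation and a $((1+\epsilon)\rho,1)$-approximation.*

*Proof.* We may assume that $\epsilon\le1$ is rational. Solve (3) with all $\pi_{g,1}=1$ and with the objective $\sum_gb_g\psi(y_g)$. The point $y_g=\lfloor\log_qx_g^*\rfloor$ shows that the optimum value is at most OPT. The resulting sizes $\bar x_g=q^{\lfloor y_g\rfloor}$ satisfy $\sum_gb_g\bar x_g\le\mathrm{OPT}$ and give delay at most $q^2T$ at level 1. Use level 1 everywhere for the first claim, and level $z$ everywhere for the second. □

### 4.3 Sharpness of the analysis

We use the following gap, established by Dinur, Guruswami, Khot, and Regev [7]. Fix $K\ge3$, and consider a $K$-uniform hypergraph with vertex weights $\omega_v$ summing to 1. It is NP-hard to distinguish whether some vertex cover has weight at most $2/K$ or every vertex cover has weight at least $3/4$.

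**Theorem 4.** *For every rational $\rho>1$ there is a constant $c_0>0$ with the following property. Let $0<\epsilon\le c_0$ and $k\ge7$. Unless P=NP, there is no $(1+\epsilon,(c_0/\epsilon)^{k-6})$-approximation for instances with depth $k$, two levels, delay ratio $\rho$, and unrestricted $\Lambda$ and $S$. In particular, there is no $(1,\beta)$-approximation at depth 7 for any constant $\beta$.*

*Proof.* Put

$$p=\frac1{\rho-1},\qquad K=\Big\lfloor\frac1{6(8+p)\epsilon}\Big\rfloor,\qquad\eta=\frac1{6K},\qquad m=k-5.$$

For small $c_0$ we have $K\ge3$ and $(8+p)\epsilon\le\eta\le2(8+p)\epsilon$. Let $\Lambda=\eta^{-m}$, and let all size intervals be $[1,\eta^{-m}]$.

For every vertex $v$ of the hypergraph, take a copy of the circuit from Section 4.1. Call its driving gate $g_v$, and give it power weight $\omega_v$. Add two gates $a_v$ and $a'_v$ with wire load 2. All parameters not mentioned are 0.

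The circuit is the series composition of four windows:

| Window | Subcircuits in parallel | Nominal delay |
|---|---|---|
| 1 | for each hyperedge $e$, a gate driving every $a_v$, $v\in e$, with coefficient $1/K$ | $2-6\eta$ |
| 2 | for each $v$, gate $a_v$ followed in series by $g_v$ | $p+2+\eta$ |
| 3 | one gate driving every $a'_v$ with coefficient $\omega_v$ | $1+12\eta$ |
| 4 | for each $v$, gate $a'_v$ followed in series by the load chain of $g_v$ | $2+\eta$ |

Each window also contains, in parallel, one gate whose intrinsic delay is the nominal delay. The depth is $m+5=k$. Let $T$ be the sum of the nominal delays. Then $T=7+p+8\eta\le8+p$, so $\epsilon T\le\eta$.

*Completeness.* Suppose there is a vertex cover of weight at most $2/K=12\eta$. For $v$ in the cover, use State F with $x_{a_v}=1$ and $x_{a'_v}=2$. For all other $v$, use State S with $x_{a_v}=2$ and $x_{a'_v}=1$. Make all remaining gates fast. Every window meets its nominal delay, and the power is $\Lambda$.

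*Soundness.* Suppose every vertex cover has weight at least $3/4$, and consider a solution with delay at most $(1+\epsilon)T$. No window is faster than its nominal delay. Hence none exceeds it by more than $\eta$.

If $g_v$ is slow, its delay is at least $p+1$. Window 2 then gives $x_{a_v}\ge2/(1+2\eta)\ge2-4\eta$. By window 1, the average of $x_{a_v}$ over any hyperedge is at most $2-5\eta$. So the vertices $v$ for which $g_v$ is fast form a vertex cover.

Let $B_v$ be the delay of the load chain of $g_v$. Window 4 gives

$$B_v\le2+2\eta-\frac2{x_{a'_v}}\le2\eta+2(x_{a'_v}-1).$$

Window 3 gives $\sum_v\omega_v(x_{a'_v}-1)\le13\eta$. Hence $\sum_v\omega_vB_v\le28\eta$, and the vertices with $B_v\le56\eta$ have weight at least $1/2$.

It follows that, for vertices of total weight at least $1/4$, gate $g_v$ is fast and $B_v\le56\eta$. By window 2, the load-dependent delay of $g_v$ is at most 3. With (4), these vertices satisfy $x_{g_v}\ge\frac{\eta}{3\rho}(56\eta)^{-m}$. The power is therefore at least

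$$\frac{\Lambda}{4}\cdot\frac{\eta}{3\rho}\,(56\eta)^{-m}=\frac{\Lambda}{672\rho}\,(56\eta)^{-(k-6)}.$$

This exceeds $(c_0/\epsilon)^{k-6}\Lambda$ if $c_0$ is small enough in terms of $\rho$. □

## 5 HARDNESS UP TO THE TRIVIAL DEADLINE

Theorem 4 requires a deadline factor close to 1. We now show that exponential hardness persists for all factors below $\rho$.

**Theorem 5.** *For all rational $1\le\alpha<\rho$ there are constants $\gamma>0$ and $U_0$ with the following property. Fix an integer $k$ and rationals $\Lambda,S$ with $U:=\min\{2^k,\Lambda,S\}\ge U_0$. Consider instances with depth at most $k$, two levels with ratios $\rho$ and $\Lambda$, size intervals $[1,S]$, and no intrinsic delays. Given such an instance and a number $P$, it is NP-hard to distinguish the following cases.*

1. *Some ordinary solution has delay at most $T$ and power at most $P$.*
2. *Every mixed solution with delay at most $\alpha T$ has power greater than $U^\gamma P$, even if arbitrary positive sizes are allowed.*

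Throughout this section, fix numbers $\alpha',\rho'$ with $\alpha<\alpha'<\rho'<\rho$, and put

$$\sigma=\ln\frac{\rho'}{\alpha'},\qquad r=\Big\lceil\frac{2\rho}{\sigma}\Big\rceil,\qquad\Gamma=\rho^{r+1},\qquad N=\lceil e^{\rho+\sigma}\rceil,\qquad f_0=\frac{1/\rho'-1/\rho}{1-1/\rho}.$$

We have $0<f_0<1$. By (2), a mixed gate with $\tau(g)\le\rho'$ has $\lambda(g)\ge f_0\Lambda$.

### 5.1 A chain that forces a choice

We construct a path consisting of $s$ stages. It is cheap if any one stage may take time $\Gamma$. It is exponentially more expensive if all stages must finish within time $\alpha'$. The reduction relies on the fact that $\Gamma$ does not depend on $s$.

Let $s\ge2$ and $m\ge1$ be integers. Define

$$M_0=0,\qquad M_j=m\,r^{s-j}(r+1)^{j-1},\qquad m_j=M_j-M_{j-1}\qquad(j=1,\dots,s).$$

Then $M_1\ge m$, and $m_j=M_{j-1}/r$ for $j\ge2$. Put $M=M_s$ and $H=N^M$. We assume

$$\Lambda\ge H^2\qquad\text{and}\qquad S\ge\rho^M.\tag{5}$$

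The *choice chain* has gates $1,\dots,M$, where gate $\ell$ drives gate $\ell-1$. Stage $j$ consists of the gates $M_{j-1}<\ell\le M_j$. Gate 1 has wire load $1/m_1$. Every other gate has no wire load and drives its successor with coefficient $1/m_j$, where $j$ is the stage of the driving gate. With $x_0=1$, a gate $\ell$ in stage $j$ thus has delay

$$d_\ell=\frac{\tau(\ell)}{m_j}\cdot\frac{x_{\ell-1}}{x_\ell}.$$

The power weight is $H$ in stage 1, $\Lambda$ for gate $M$, and 1 for all other gates.

**Lemma 6.** *Assume (5).*

(a) *For every $j\in\{1,\dots,s\}$ there is an ordinary solution with sizes in $[1,S]$ and power at most $\rho M\Lambda$, in which stage $j$ has delay at most $\Gamma$ and every other stage has delay 1.*

(b) *Every mixed solution with positive sizes in which all stages have delay at most $\alpha'$ has power at least $f_0\Lambda e^{\sigma m/2}$.*

*Proof.* (a) In the stages with index below $j$, make every gate slow and set $x_\ell=\rho^\ell$. Each of these stages has delay 1.

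Make the gates of stage $j$ slow as well. If $j=1$, give them size 1, which results in delay $\rho\le\Gamma$. If $j\ge2$, set $x_\ell=x_{\ell-1}/\rho^r$, which results in delay $\Gamma$. In the latter case $rm_j=M_{j-1}$, so $x_{M_j}=1$ in both cases.

In the stages with index above $j$, make every gate fast with size 1, except that gate $M$ is slow with size $\rho$. Each of these stages has delay 1.

All sizes lie in $[1,\rho^M]$, and $\rho^M\le H$. The gates of stage 1 are slow, so each costs at most $H^2\le\Lambda$. Gate $M$ is slow with size at most $\rho$ and costs at most $\rho\Lambda$. Every other gate costs at most $\Lambda$.

(b) Let $\ell$ be the smallest index with $\tau(\ell)\le\rho'$, or let $\ell=M$ if there is none. Let $j$ be the stage of $\ell$.

In a stage $i<j$, all delay factors exceed $\rho'$. So the $m_i$ ratios $x_{h-1}/x_h$ of this stage have arithmetic mean at most $\alpha'/\rho'=e^{-\sigma}$. By AM-GM, their product is at most $e^{-\sigma m_i}$. Multiplying over all $i<j$ gives

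$$x_{M_{j-1}}\ge e^{\sigma M_{j-1}}.$$

In stage $j$, all delay factors are at least 1. So the ratios $x_{h-1}/x_h$ for $M_{j-1}<h\le\ell$ sum to at most $\alpha'm_j\le\rho m_j$. Since $y\le e^y$, their product is at most $e^{\rho m_j}$. Hence

$$x_\ell\ge\exp(\sigma M_{j-1}-\rho m_j).\tag{6}$$

Suppose $j\ge2$. Then $\rho m_j=\rho M_{j-1}/r\le\sigma M_{j-1}/2$, so (6) gives $x_\ell\ge e^{\sigma m/2}$. Either gate $\ell$ has power factor at least $f_0\Lambda$, or it is gate $M$ and has weight $\Lambda$. In both cases it costs at least $f_0\Lambda e^{\sigma m/2}$.

Suppose $j=1$. Then $\ell\ne M$, so $\tau(\ell)\le\rho'$. By (6), gate $\ell$ costs at least $Hf_0\Lambda e^{-\rho M}\ge f_0\Lambda e^{\sigma M}$. □

### 5.2 The reduction

We reduce from bounded-degree label cover. The following form results from the PCP theorem [1] and parallel repetition [15], applied to formulas with boundedly many occurrences of each variable [8].

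> For every $\zeta>0$ there are integers $s\ge2$ and $\Delta$ for which the following problem is NP-hard. We are given a loopless graph $(V,F)$ of maximum degree at most $\Delta$. Each edge has a list of exactly $s$ admissible pairs of labels for its endpoints. Distinguish whether some labeling of $V$ is admissible on all edges, or every labeling is admissible on at most $\zeta|F|$ edges.

We choose the remaining constants in this order.

1. Choose an integer $K\ge2$ with $\alpha(K+\Gamma)<\alpha'K$.
2. Take $s$ and $\Delta$ for $\zeta=1/(2K^2)$.
3. Choose an integer $R$ with
$$R\Big(1-\frac{\alpha(K+\Gamma)}{\alpha'K}\Big)\ge Ks.\tag{7}$$

All of these depend only on $\alpha$ and $\rho$. Finally, let $m$ be the largest integer for which $M=m(r+1)^{s-1}$ satisfies (5) and $RKM\le k$. For large $U$ this integer is positive, and $m=\Theta(\log U)$.

A *literal* is an edge together with one of its admissible pairs. A *conflict set* is a set of $K$ literals that assign pairwise different labels to one common vertex. Using such sets to limit the number of labels at a vertex is a known device for min-max problems; see Kasperski and Zieliński [11].

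For every $i\in\{1,\dots,R\}$, every conflict set $Z$, and every literal $a\in Z$, there is a *slot* $(i,Z,a)$. We call it a slot of $a$ in window $i$.

For every edge $e\in F$, consider all ways to select one slot for each of its $s$ literals such that the selected slots lie in distinct windows. For each selection, create a new choice chain. Place its stages $s,s-1,\dots,1$ in the selected slots, in order of increasing window index.

The circuit is assembled as follows.

- A slot is the parallel composition of the stages placed in it.
- Row $(i,Z)$ is the series composition of the $K$ slots $(i,Z,a)$, in any order.
- Window $i$ is the parallel composition of its rows.
- The circuit is the series composition of windows $1,\dots,R$.

An edge between two stages of a chain leads from an earlier window to a later one. It is thus one of the edges of the series composition, and it keeps its coefficient from the chain. All edges outside the chains have coefficient 0, so Lemma 6 applies to each chain separately.

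The depth is at most $RKM\le k$. A literal belongs to at most $2(\Delta s)^K$ conflict sets. Hence each edge gives rise to at most $A=(2R(\Delta s)^K)^s$ chains, and $A$ does not depend on $m$. The construction takes polynomial time. We set

$$T=R(K+\Gamma),\qquad P=A\,|F|\,\rho M\Lambda.$$

### 5.3 Analysis of the reduction

*Proof of Theorem 5. Completeness.* Suppose a labeling is admissible on all edges. Call a literal *true* if it agrees with this labeling. Every edge has exactly one true literal, and every conflict set contains at most one.

For each chain, apply Lemma 6(a) to the stage placed in a slot of the true literal. Slots of true literals then have delay at most $\Gamma$, and all other slots have delay at most 1. Every row has delay at most $K+\Gamma$, so the circuit meets the deadline $T$. Its power is at most $P$.

*Soundness.* Suppose every labeling is admissible on at most $|F|/(2K^2)$ edges. Consider a mixed solution with positive sizes and delay at most $\alpha T$.

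Call a window *short* if its delay is at most $\alpha'K$. The window delays sum to at most $\alpha R(K+\Gamma)$. By (7), at least $Ks$ windows are short.

Call a slot *good* if its delay is at most $\alpha'$. Every row of a short window contains a good slot. Call a literal *blocked* if it has good slots in fewer than $s$ windows.

No conflict set $Z$ consists entirely of blocked literals. Otherwise at most $K(s-1)$ of the rows $(i,Z)$ would contain a good slot, although at least $Ks$ windows are short. Consequently, at each vertex, the blocked literals propose fewer than $K$ different labels.

Independently for each vertex, choose one of these labels uniformly at random, or an arbitrary label if none is proposed. An edge with a blocked literal receives an admissible pair with probability at least $1/K^2$. By our assumption, at most $|F|/2$ edges have a blocked literal.

Let $e$ be any other edge. Each of its $s$ literals has good slots in at least $s$ windows. We can therefore greedily select good slots for them in distinct windows. All stages of the chain created for this selection have delay at most $\alpha'$. By Lemma 6(b), this chain costs at least $f_0\Lambda e^{\sigma m/2}$.

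Different edges have disjoint chains, so the total power is at least

$$\frac{|F|}2\,f_0\Lambda e^{\sigma m/2}=\frac{f_0\,e^{\sigma m/2}}{2A\rho\,(r+1)^{s-1}\,m}\cdot P.\tag{8}$$

The factor in front of $P$ is $e^{\Omega(m)}$. Since $m=\Theta(\log U)$, it exceeds $U^\gamma$ for a suitable $\gamma>0$ and all large $U$. □

**Corollary 7.** *Fix rational numbers $1<\alpha<\rho$, and assume P≠NP. Consider instances with depth at most $k$, power ratio at most $\Lambda$, and size range at most $S$. As $U=\min\{2^k,\Lambda,S\}$ grows, the infimum of the ratios $\beta$ for which an $(\alpha,\beta)$-approximation exists is $U^{\Theta(1)}$.*

*Proof.* Theorem 2 gives the ratios $2^{O(k)}$ and $O(S)$, and Proposition 3 gives the ratio $\Lambda$. An $(\alpha,U^\gamma)$-approximation would distinguish the cases of Theorem 5: run it for its time bound and check the delay and power of its output. □

**Corollary 8.** *Fix rational numbers $1\le\alpha<\rho$ and $0<\epsilon<1$, and let $k$, $\Lambda$, and $S$ be unrestricted. Unless P=NP, there is no $(\alpha,2^{n^{1-\epsilon}})$-approximation for circuits with $n$ gates. This holds even with two levels and with fan-in and fan-out at most two.*

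*Proof.* Use the same reduction with $m=|F|^D$ for a constant integer $D\ge1/\epsilon$, and with equality in (5). All numbers have polynomial length.

To bound the degrees, give each subcircuit one entry gate and one exit gate. Realize a series composition by single edges, and a parallel composition by two binary trees of auxiliary gates. All new gates and edges have parameters 0. Keep the edges between the stages of each chain. Reachability among the original gates is unchanged, and so are the delay and power of every solution.

The circuit has $n=O(|F|m)=O(m^{1+1/D})$ gates. Hence $n^{1-\epsilon}=o(m)$, while the gap in (8) is $e^{\Omega(m)}$. □

## 6 A TRACTABLE VARIANT

Lagrangian relaxation replaces the timing constraints by multipliers $\mu_g\ge0$ and minimizes

$$\text{power}+\sum_{g\in\mathcal G}\mu_gd_g.\tag{9}$$

For mixed solutions this problem is submodular in suitable coordinates. We use a result of Cohen, Cooper, Jeavons, and Krokhin [3]. Consider variables with finite, totally ordered domains. A sum of unary functions and binary submodular functions of these variables, with the value $\infty$ allowed, can be minimized by a minimum cut computation. The running time is polynomial in the size of the function tables.

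**Theorem 9.** *Let $z=2$ and let $0<\epsilon\le1$ be rational. A mixed solution that minimizes (9) within a factor $1+\epsilon$ can be computed in time polynomial in the input length and $1/\epsilon$. If sizes in $[1/\rho,\rho S_g]$ are permitted, it can be converted into an ordinary solution without increasing (9).*

*Proof.* Describe gate $g$ by its size $x_g$ and its drive strength $v_g=x_g/\tau(g)$. By (2), the admissible pairs are those with $1\le x_g\le S_g$ and $x_g/\rho\le v_g\le x_g$. The power and the delay of $g$ are

$$b_g\Big(x_g+\frac{\Lambda-1}{\rho-1}(\rho v_g-x_g)\Big)\qquad\text{and}\qquad\frac{p_gx_g+L_g(x)}{v_g}.$$

So (9) is a sum of unary terms and nonnegative multiples of terms $x_h/v_g$. The latter are submodular. The set of admissible pairs is closed under componentwise minimum and maximum, so its $0/\infty$ indicator is submodular too.

Put $q=1+\epsilon/3$. Restrict each $x_g$ to the values $q^j$ and each $v_g$ to the values $q^j/\rho$, for integers $j\ge0$. By [3], this restricted problem can be solved exactly within the claimed time.

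To bound the loss, take any mixed solution. Multiply each pair $(x_g,v_g)$ by a factor in $(1/q,1]$ that puts $x_g$ on its grid. Then round $v_g$ down to its grid. The pair remains admissible because $x_g/\rho$ is a grid point. The power does not increase, and each delay grows by a factor of at most $q^2\le1+\epsilon$.

The last claim uses the snapping effect described in [16]. For fixed $v$, the objective is affine in $x$. We can therefore move each $x_g$ to an endpoint of $[v_g,\rho v_g]$ without increasing it. These endpoints correspond to a purely fast and a purely slow gate. □

## 7 CONCLUSIONS

Continuous sizing and $V_t$ assignment each admit a constant power ratio once the deadline is relaxed slightly. Unless P=NP, their combination does not, for any deadline factor below the trivial one. The best possible ratio is a power of the smallest of $2^k$, $\Lambda$, and $S$. Allowing gates to mix threshold voltages does not remove the lower bound. This explains the absence of a useful general guarantee noted in [6].

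These are worst-case results, and we have not evaluated the algorithms on industrial designs. The hard instances use gate-dependent coefficients and large values of $\Lambda$ and $S$, and the exponent $\gamma$ obtained in Theorem 5 is small. The exact exponent as a function of $\alpha$ and $\rho$ remains open.
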